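# Minimax exponents for heterogeneous treatment effects under unmodelled dropout with continuously monitored diffusion covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased learners for the conditional average treatment effect (CATE) handle loss to follow-up by assuming that the outcome and dropout models are learned quickly enough. We determine what is possible without that assumption in a randomized trial whose $d$ covariates are monitored continuously until dropout. The covariates follow a diffusion on the torus with identity diffusion matrix and a positive Lipschitz baseline density. The outcome is a known Lipschitz function of their final value. The drift and the dropout hazard are only assumed bounded, and the hazard may depend on the whole observed history. Up to logarithmic factors, the minimax $L_2$ error for the CATE is $n^{-\min\{1/2,\,2/(d+2)\}}$, the same as without dropout. For the average treatment effect and its Lipschitz-weighted versions it is $n^{-\min\{1/2,\,4/(d+2)\}}$. Root-$n$ inference on these averages is possible when $d\le5$ and impossible when $d\ge7$. The upper bounds are attained by a plug-in learner and a third-order correction of it.

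## 1 Introduction

Participants often leave a trial because of how their health develops after randomization. Estimating treatment effects in the original population then requires adjusting for post-baseline covariates.

Pryce et al. (2024) introduced the mDR-learner and mEP-learner for the CATE when outcomes are missing at random (MAR). They named post-baseline covariates as a direction for further work and sketched a learner for a fixed visit schedule, noting that errors can pass from one sequential regression to the next. Their guarantees, which concern baseline covariates, assume that products of nuisance errors vanish quickly. Some restriction is necessary: with a continuous covariate and unrestricted nuisance functions, even a mean cannot be estimated uniformly consistently (Robins and Ritov, 1997).

We ask whether the dynamics of the covariates can replace assumptions on nuisance rates. When the covariates form a continuously observed diffusion satisfying (A1)–(A4) below, we find the minimax exponent in every dimension. No smoothness is imposed on the drift or the dropout hazard. The minimax root mean squared error is $n^{-\kappa}$ up to logarithmic factors, with $\kappa$ as follows.

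| Number of covariates | CATE, with or without dropout | Average effect, no dropout | Average effect, unmodelled dropout |
|---|---|---|---|
| $d\le 2$ | $1/2$ | $1/2$ | $1/2$ |
| $3\le d\le 6$ | $2/(d+2)$ | $1/2$ | $1/2$ |
| $d\ge 7$ | $2/(d+2)$ | $1/2$ | $4/(d+2)$ |

For $d\le5$, our estimator of the average effect has no logarithmic loss and is asymptotically normal.

We describe the model and earlier work in Section 2, give the estimators and theorems in Section 3, and discuss their scope in Section 4. All proofs are in the appendices.

## 2 Background

### 2.1 Setting

Each arm $a\in\{0,1\}$ contains $n$ independent participants, followed over the time interval $[0,1]$. Their covariates $Z_t$ take values in the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. Section 3.4 treats covariates confined to a box. We write $T$ for the dropout time, fix a known $K\ge2$, and assume the following.

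* **(A1) Baseline.** $Z_0$ has a density $p_0$, common to both arms, which is $K$-Lipschitz and satisfies $K^{-1}\le p_0\le K$.
* **(A2) Dynamics.** In arm $a$, $dZ_t=b^a(t,Z_t)\,dt+dW_t$. Here $W$ is a standard Brownian motion and $b^a$ is any measurable function with $|b^a|\le K$.
* **(A3) MAR and positivity.** $P(T>t\mid Z_s,\,s\le1)=\exp(-\int_0^t\lambda^a_s\,ds)$. Here $\lambda^a_s\in[0,K]$ is any progressively measurable function of the history $(Z_u)_{u\le s}$.
* **(A4) Outcome.** $Y=f(Z_1)$ for a known Lipschitz function $f$.

We observe $\bar T=\min(T,1)$, the indicator $\mathbb 1\{T>1\}$, and the path $(Z_t)_{t\le\bar T}$. The functions $p_0,b^a,\lambda^a$ are unknown. We call this model $\mathcal M$, and write $\mathcal M_0$ for the submodel without dropout.

Let $\mu^a(t,z)=E^a[Y\mid Z_t=z]$. For a known Lipschitz weight $g$, the estimands are

$$\theta(z)=\mu^1(0,z)-\mu^0(0,z),\qquad \Psi=E[g(Z_0)\theta(Z_0)]=\psi^1-\psi^0,\qquad \psi^a=\int p_0\,g\,\mu^a(0,\cdot).$$

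Thus $\theta$ is the CATE. The choice $g=1$ gives the average treatment effect. Other choices give smoothed subgroup effects and contrasts between them.

### 2.2 Estimation under dropout - Finitely many visits

With baseline covariates only, root-$n$ estimation of a MAR mean requires the two nuisance functions to have average Hölder smoothness at least $d/4$ (Robins et al., 2009). Higher-order influence functions attain the root-$n$ rate above this threshold (Robins et al., 2008) and extend to monotone missingness (Robins et al., 2016). Minimax rates for the CATE in Hölder models were studied by Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026). In all of these results, nuisance smoothness is an assumption.

### 2.3 Estimation under dropout - Continuous time

Doubly robust methods in continuous time require correct working models or nuisance rate conditions (Robins and Rotnitzky, 1992; Rytgaard et al., 2022). A dropout model can be avoided when the covariates form a finite-state Markov process (Aalen and Johansen, 1978) or have linear increments (Diggle et al., 2007). Aue et al. (2026) study Gauss–Markov processes under outcome-dependent dropout. Nonparametric drift estimation has its own theory, with rates derived for smooth drifts (Comte and Genon-Catalot, 2020; Nickl and Ray, 2020). To our knowledge, the minimax rates in $\mathcal M$ have not been determined before.

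Our construction borrows three ideas. The weights are ratios of marginal densities, as in double reinforcement learning (Kallus and Uehara, 2020). The bias corrections are truncated higher-order terms in the sense of Robins et al. (2008). The main lower bound correlates random perturbations of two nuisance functions, as in Robins et al. (2009). The additional ingredient is a cancellation, given in Lemma 4, which resembles the div–curl lemma (Murat, 1978).

## 3 Estimators and minimax rates

We work within one arm and drop the index $a$. Let $Q=[0,1]\times\mathbb T$, with $L_2(Q)$ inner product $\langle\cdot,\cdot\rangle$. Write $H_\pm=\partial_t\pm\frac12\Delta$, and let $S_t$ be the heat semigroup on $\mathbb T$, with kernel $\gamma_t$. Throughout,

$$\varepsilon=n^{-\min\{1/2,\;2/(d+2)\}}.$$

### 3.1 A plug-in learner for the CATE

Three functions depend linearly on the law of the data:

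$$p(t,z)\,dz=P(T>t,\,Z_t\in dz),\qquad j=pb,\qquad m(t,z)\,dt\,dz=P(T\in dt,\,Z_T\in dz).$$

They are the density of retained participants, their drift current, and the density of dropouts. By Itô's formula,

$$H_-p=-\operatorname{div}j-m,\qquad p(0)=p_0 \tag{1}$$

in the weak sense. A diffusion with bounded drift has two-sided Gaussian bounds on its transition density (Aronson, 1968). Hence both $p$ and the density of $Z_t$ lie between constants $0<c_K<C_K$ that depend only on $d$ and $K$.

**Definition 1** (Flows). A *flow* is a triple $\nu=(p,j,m)$ that solves (1), with $p_0$ as in (A1), $c_K\le p\le C_K$, $|j|\le Kp$ and $0\le m\le Kp$. Its *potentials* are

$$\Phi_\nu(t)=\tfrac12\int_t^\infty S_u\nabla p_0\,du+\int_0^tS_{t-u}\,j(u)\,du,\qquad \Lambda_\nu(t)=\int_0^tS_{t-u}\,m(u)\,du .$$

Duhamel's formula gives

$$p=1-\operatorname{div}\Phi_\nu-\Lambda_\nu,\qquad j=H_-\Phi_\nu . \tag{2}$$

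The potentials are regular even when the drift and hazard are not, so we fit them directly. Consider the flows with $\|\nabla p\|_\infty\le C_0\log n$, where $C_0$ is given by Lemma 1. Let $\mathcal N_n$ be a finite subset whose potentials approximate those of every such flow within $1/n$ in supremum norm. This subset exists by Lemma 1 and the Arzelà–Ascoli theorem.

**Algorithm 1** (Plug-in learner).

1. Writing $\mathbb P_n$ for the sample mean, compute the following on a grid of mesh $n^{-2}$ in $Q$:
$$\tilde\Phi(t,z)=\mathbb P_n\Big[\tfrac12\int_{t+\varepsilon}^\infty\nabla\gamma_u(z-Z_0)\,du+\int_0^{t\wedge T}\gamma_{t-u+\varepsilon}(z-Z_u)\,dZ_u\Big],$$
$$\tilde\Lambda(t,z)=\mathbb P_n\big[\mathbb 1\{T\le t\}\,\gamma_{t-T+\varepsilon}(z-Z_T)\big].$$
2. Choose $\hat\nu=(\hat p,\hat j,\hat m)\in\mathcal N_n$ to minimize the maximum of $|\Phi_{\hat\nu}-\tilde\Phi|+|\Lambda_{\hat\nu}-\tilde\Lambda|$ over the grid.
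3. Solve $\hat pH_+\hat\mu+\hat j\cdot\nabla\hat\mu=0$ with $\hat\mu(1)=f$.
4. Do this in both arms and return $\hat\theta=\hat\mu^1(0,\cdot)-\hat\mu^0(0,\cdot)$.

In all theorems, the constants $c,C>0$ depend only on $(d,K,f,g)$, and $n$ exceeds a constant with the same dependence.

**Theorem 1.** *Under (A1)–(A4), for every $d\ge1$,*
$$\sup_{\mathcal M}\big(E\|\hat\theta-\theta\|_{L_2(\mathbb T)}^2\big)^{1/2}\le C\,n^{-\min\{1/2,\,2/(d+2)\}}(\log n)^C .$$

### 3.2 A third-order estimator for average effects

Each flow defines an operator and its formal adjoint,

$$\mathcal A\phi=pH_+\phi+j\cdot\nabla\phi,\qquad \mathcal A^*w=-pH_-w+(\nabla p-j)\cdot\nabla w+mw .$$

Hats denote the versions for $\hat\nu$. We use three solutions of the fitted equations:

* $\hat Gv$ solves $\hat{\mathcal A}\phi=v$ with $\phi(1)=0$.
* $\hat G^*v$ solves $\hat{\mathcal A}^*w=v$ with $w(0)=0$.
* The estimated weight $\hat w$ solves $\hat{\mathcal A}^*\hat w=0$ with $\hat w(0)=g$.

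For one participant, with integrands evaluated at $(t,Z_t)$, define

$$B(w,\phi)=(w\phi)(0,Z_0)+\int_0^{\bar T}w\,\{H_+\phi\,dt+\nabla\phi\cdot dZ_t\},$$
$$U(v)=\int_0^{\bar T}v\,\{H_+\hat\mu\,dt+\nabla\hat\mu\cdot dZ_t\},$$
$$U^*(v)=\mathbb 1\{T\le1\}(v\hat w)(T,Z_T)-\int_0^{\bar T}v\nabla\hat w\cdot dZ_t-\int_0^{\bar T}\{vH_-\hat w+\operatorname{div}(v\nabla\hat w)\}\,dt .$$

The pseudo-outcome $B(\hat w,\hat\mu)$ is a baseline prediction plus weighted increments of later predictions. It is a continuous-time counterpart of the longitudinal mDR pseudo-outcome. The statistics $U$ and $U^*$ measure how far $\hat\mu$ and $\hat w$ are from solving the true equations, because

$$EU(v)=\langle v,r\rangle,\quad r:=\mathcal A\hat\mu,\qquad\qquad EU^*(v)=\langle v,r^*\rangle,\quad r^*:=\mathcal A^*\hat w .$$

Let $\{\beta_\omega\}$, with $\omega=(i,\kappa)$, be the orthonormal basis of $L_2(Q)$ formed by normalized products of $\cos(\pi it)$ and the real Fourier functions of frequency $\kappa$ on $\mathbb T$. Let $\Omega_J$ contain the indices with $0\le i\le J^2$ and $|\kappa|_\infty\le J$. Set $N=\lceil\varepsilon^{-1}\rceil$ and $M=\lceil\varepsilon^{-3/4}\rceil$. We take $n$ divisible by four, discarding at most three participants.

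**Algorithm 2** (Third-order estimator).

1. Split the arm into four equal folds, with sample means $\mathbb P^{(1)},\dots,\mathbb P^{(4)}$. Obtain $\hat\nu,\hat\mu,\hat w$ from fold 1.
2. For $J\in\{M,N\}$, compute
$$\hat r_J=\sum_{\omega\in\Omega_J}\mathbb P^{(2)}[U(\beta_\omega)]\,\beta_\omega,\qquad \hat r^*_J=\sum_{\omega\in\Omega_J}\mathbb P^{(3)}[U^*(\beta_\omega)]\,\beta_\omega .$$
3. With $\tilde w=\hat G^*\hat r^*_M$ and $\tilde\phi=\hat G\hat r_M$, compute
$$\mathbb P^{(4)}B(\hat w,\hat\mu)\;-\;\langle\hat r^*_N,\hat G\hat r_N\rangle\;+\;\big\{\mathbb P^{(4)}B(\tilde w,\tilde\phi)-\langle\tilde w,\hat r_M\rangle\big\}. \tag{3}$$
4. Average (3) over the four cyclic rotations of the folds to obtain $\hat\psi$. Return $\hat\Psi=\hat\psi^1-\hat\psi^0$.

Let $\rho^g(t,\cdot)$ be the density of the signed measure $E[g(Z_0);Z_t\in\cdot\,]$. Define the bounded weight $w^g=\rho^g/p$ and the influence function

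$$\mathrm{IF}=g(Z_0)\mu(0,Z_0)-\psi+\int_0^{\bar T}w^g\,\nabla\mu\cdot dW_t .$$

**Theorem 2.** *Under (A1)–(A4), for every $d\ge1$ and in each arm,*
$$E\big(\hat\psi-\psi-\mathbb P_n\mathrm{IF}\big)^2\le C\varepsilon^4(\log n)^C .$$
*Consequently,*
$$\sup_{\mathcal M}\big\{E(\hat\Psi-\Psi)^2\big\}^{1/2}\le C\big\{n^{-1/2}+n^{-4/(d+2)}(\log n)^C\big\}.$$
*If $d\le5$, then at every law in $\mathcal M$, $\sqrt n(\hat\Psi-\Psi)$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\operatorname{Var}\mathrm{IF}^1+\operatorname{Var}\mathrm{IF}^0$. The sum over arms of the sample variances of the out-of-fold values $B(\hat w,\hat\mu)$ is consistent for $\sigma^2$. Wald intervals are therefore asymptotically valid whenever $\sigma>0$.*

### 3.3 Lower bounds

No estimator improves either exponent.

**Theorem 3.** *Suppose that $f$ is not constant and $g$ is not identically zero. For every $d\ge1$, with infima over all estimators,*

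$$\text{(a)}\qquad \inf_{\check\theta}\sup_{\mathcal M_0}E\|\check\theta-\theta\|_{L_2(\mathbb T)}\ge c\,n^{-\min\{1/2,\,2/(d+2)\}},$$

$$\text{(b)}\qquad \inf_{\check\Psi}\sup_{\mathcal M}E|\check\Psi-\Psi|\ge c\max\big\{n^{-1/2},\;n^{-4/(d+2)}(\log n)^{-d/(d+2)}\big\}.$$

*Both bounds hold when $p_0$ is known to be uniform. Part (b) holds even when the hazard depends only on $(t,Z_t)$.*

In the construction for (b), dropout is raised in a small region just before the drift in that region improves the outcome. The participants who leave would therefore have done slightly better than those who remain. Detecting this association essentially requires two participants in the same region at the same time, one leaving and one staying.

### 3.4 Implementation

The estimators require $d$ and $K$, but no smoothness index. The flows form a convex set and their potentials are linear, so Step 2 of Algorithm 1 discretizes a convex program. The remaining steps solve linear equations. We make no claim about computational efficiency.

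Theorems 1 and 2 also cover a diffusion reflected at the faces of the box $[0,\frac12]^d$. There $Y$ can be the final value of one monitored variable. To see this, extend $p_0,f,g$, the drift and the hazard to $\mathbb T$ by reflection, renormalizing $p_0$. Folding the resulting torus process gives the reflected process. By Girsanov's formula, the likelihood of the unfolded record depends only on the folded record. The unfolded record can therefore be simulated from the folded one without knowing any parameter, and the algorithms applied to it.

## 4 Discussion

In this model, nuisance rate conditions can be derived from the dynamics. For the CATE, unmodelled dropout costs at most a logarithmic factor in any dimension. For average effects, it costs a power of $n$ exactly when $d\ge7$. That loss comes from not knowing the hazard, since inverse weighting by a known hazard is root-$n$ consistent in every dimension.

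The results rely on continuous observation, the Markov property, a known constant diffusion matrix and a compact state space. They do not cover sparse visits, state-dependent volatility, or continuous covariates that stay fixed over time. We have not optimized the logarithmic factors, and we do not know whether the exact root-$n$ rate is attainable at $d=6$.

## References

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scand. J. Statist.* 5.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.

Aue, A., Hörmann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss-Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* 48.

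Diggle, P., Farewell, D. and Henderson, R. (2007). Analysis of longitudinal data with drop-out: objectives, assumptions and a proposal. *J. R. Stat. Soc. C* 56.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* AMS.

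Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I.* Springer.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Murat, F. (1978). Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa* 5.

Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* 48.

Pryce, M., Diaz-Ordaz, K., Keogh, R. H. and Vansteelandt, S. (2024). Causal machine learning for heterogeneous treatment effects in the presence of missing outcome data. arXiv:2412.19711.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2. Extended version (2016), arXiv:1601.05820.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

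Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology.* Birkhäuser.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.* 50.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## Appendix A. Upper bounds - Preliminary results

**Notation.** The norm $\|\cdot\|$ is that of $L_2(\mathbb T)$, and $\|\cdot\|_0$ is that of $L_2(Q)$. Put

$$\|u\|_1=\|u\|_0+\|\nabla u\|_0,\qquad \|u\|_2=\|u\|_1+\|\partial_tu\|_0+\|\nabla^2u\|_0,$$
$$\|u\|_*=\|u\|_1+\sqrt\varepsilon\,\|u\|_2,\qquad \|u\|_{-1}^2=\int_0^1\|u(t)\|^2_{H^{-1}}\,dt .$$

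Let $\mathcal W=\{u:\|u\|_2<\infty\}$. Smooth functions are dense in $\mathcal W$, and

$$\sup_t\|u(t)\|_{H^1}\lesssim\|u\|_2,\qquad \|u\|_1^2\lesssim\|u\|_0\|u\|_2 .$$

The symbol $\lesssim$ hides a constant depending on $(d,K,f,g)$. The symbol $\lessapprox$ also hides a fixed power of $\log n$. Because $p$, $m$ and the density of $Z_t$ are bounded, Itô's formula extends by density to $\mathcal W$, with or without stopping at $\bar T$.

For $k\le3$ and $1\le s\le\infty$ we use the heat kernel bounds

$$\|\nabla^k\gamma_t\|_{L_s}\lesssim t^{-k/2-(d/2)(1-1/s)}\quad(t\le2),\qquad \|\nabla^k\gamma_t\|_{L_s}\lesssim \exp(-t)\quad(t\ge1,\ k\ge1). \tag{4}$$

For a flow, define

$$\mathcal E(w,\phi)=\int p_0\,w(0)\phi(0)+\langle w,\mathcal A\phi\rangle .$$

For the true flow, this is the mean of $B(w,\phi)$. Testing (1) against $w\phi$ gives, for $w,\phi\in\mathcal W$ with $\phi(1)=0$,

$$\mathcal E(w,\phi)=-\langle pH_+w+j\cdot\nabla w-mw,\ \phi\rangle-\langle p\nabla w,\nabla\phi\rangle . \tag{5}$$

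The right side equals $\langle\mathcal A^*w,\phi\rangle$ whenever $\nabla p\cdot\nabla w\in L_2(Q)$. In particular, $\hat G^*$ is the adjoint of $\hat G$.

**Lemma 1** (Regularity of flows). *For every flow and $0<s\le1/2$,*
$$\|\nabla p\|_0\lesssim1,\qquad\|p-S_sp\|_\infty\lesssim\sqrt s,\qquad\|\nabla S_sp\|_\infty\lesssim\log(1/s),$$
$$\|\Phi_\nu-S_s\Phi_\nu\|_\infty+\|\Lambda_\nu-S_s\Lambda_\nu\|_\infty\lesssim s\log(1/s).$$
*The potentials are uniformly bounded, Lipschitz in $z$ and Hölder-$\frac12$ in $t$. Moreover, $\nu^\flat=S_{n^{-4}}\nu$ is a flow with $\|\nabla p^\flat\|_\infty\le C_0\log n$, for a constant $C_0=C_0(d,K)$.*

**Proof.** The first bound follows by testing (1) against $p$. Next, write
$$p(t)=S_tp_0-\int_0^tS_u\{\operatorname{div}j+m\}(t-u)\,du .$$
By (4), the contribution of $j$ to the second bound is at most a multiple of $\int_0^1\min(u^{-1/2},su^{-3/2})\,du\lesssim\sqrt s$. Its contribution to the third is at most a multiple of $\int_0^1(u+s)^{-1}du$. The Lipschitz function $p_0$ and the bounded function $m$ contribute no more.

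The bound for the potentials follows by integrating $\|\gamma_{u+s}-\gamma_u\|_{L_1}\lesssim\min(1,s/u)\exp(-u)$. They are Lipschitz in $z$ because $\int_0^\infty\|\nabla\gamma_u\|_{L_1}du<\infty$. Time regularity follows from $\Phi_\nu(t+s)=S_s\Phi_\nu(t)+O(s)$, and likewise for $\Lambda_\nu$. Finally, $S_s$ averages spatial translates, so it preserves every condition in Definition 1. ∎

**Lemma 2** (The two equations).

*(a) For any flow, the solution of $\mathcal A\phi=v$ satisfies $\|\phi\|_2\lesssim\|v\|_0+\|\phi(1)\|_{H^1}$. If $\phi^\circ$ solves $H_+\phi^\circ=v/p$ with the same terminal value, then $\|\nabla\phi\|_\infty\lesssim\|\nabla\phi^\circ\|_\infty$. In particular,*
$$\|\mu\|_2+\|\nabla\mu\|_\infty+\|H_+\mu\|_\infty\lesssim1,$$
*and the same holds for $\hat\mu$.*

*(b) If $\hat{\mathcal A}^*w=v$, then*
$$\sup_t\|w(t)\|+\|w\|_1\lesssim\|w(0)\|+\|v\|_{-1},\qquad\|w\|_2\lessapprox\|w(0)\|_{H^1}+\|v\|_0 .$$
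*When $v=0$, we also have $\int_0^1t\,\|H_+w(t)\|^2dt\lessapprox\|w(0)\|^2$.*

*(c) $\|\hat w\|_\infty+\|\nabla\hat w\|_\infty+\|H_-\hat w\|_\infty\lessapprox1$.*

**Proof.** After division by $p$ or $\hat p$, both equations are heat equations with bounded lower-order coefficients. They have unique solutions in $\mathcal W$ for $L_2$ sources and $H^1$ terminal or initial values (Ladyzhenskaya et al., 1968). We use the identity

$$\|H_\pm u(t)\|^2=\|\partial_tu\|^2+\tfrac14\|\Delta u\|^2\mp\tfrac12\tfrac{d}{dt}\|\nabla u\|^2 . \tag{6}$$

(a) Since $H_+\phi=v/p-b\cdot\nabla\phi$ with $b=j/p$, the first claim follows from (6) and Grönwall's inequality. Also
$$\nabla\phi(t)=\nabla\phi^\circ(t)+\int_t^1\nabla S_{u-t}\{b\cdot\nabla\phi\}(u)\,du .$$
By (4), the $k$th iterate of this integral operator has supremum norm at most $C^k/\Gamma(1+k/2)$. These norms are summable.

(b) Using (1), the terms containing $\nabla\hat p$ and $\hat j$ cancel, and
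$$\frac d{dt}\int\hat pw^2=-\int\hat p|\nabla w|^2+\int\hat mw^2-2\int wv .$$
Grönwall's inequality gives the first claim. Next,
$$H_-w=\{(\nabla\hat p-\hat j)\cdot\nabla w+\hat mw-v\}/\hat p, \tag{7}$$
so $\|H_-w\|_0\lessapprox\|w\|_1+\|v\|_0$. Integrating (6) against $dt$ gives the second claim. Integrating it against $t\,dt$ gives the third.

(c) The maximum principle gives $\|\hat w\|_\infty\le\exp(K)\|g\|_\infty$. The iteration in (a) shows that $\|\nabla\hat w\|_\infty$ is finite. Duhamel's formula for (7) on $[(t-s)\vee0,\,t]$ then gives
$$\|\nabla\hat w\|_\infty\le Cs^{-1/2}+C\sqrt s\,(\log n)\,(1+\|\nabla\hat w\|_\infty).$$
Take $s=c(\log n)^{-2}$ and absorb the last term. The bound on $H_-\hat w$ follows from (7). ∎

From now on $\nu$ is the true flow. Write

$$(q,k,l)=\nu-\hat\nu,\qquad\Phi=\Phi_\nu-\Phi_{\hat\nu},\qquad\Lambda=\Lambda_\nu-\Lambda_{\hat\nu},\qquad\mathcal D=\mathcal A-\hat{\mathcal A}.$$

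**Lemma 3** (Accuracy of the fitted flow). *Suppose $\hat\nu$ is fitted to between $n/4$ and $n$ participants. Then $R=1+(\|\Phi\|_\infty+\|\Lambda\|_\infty)/\varepsilon$ satisfies $ER^s\lessapprox1$ for each fixed $s$.*

**Proof.** The statistics $\tilde\Phi$ and $\tilde\Lambda$ have means $S_\varepsilon\Phi_\nu$ and $S_\varepsilon\Lambda_\nu$. Their bias is $\lessapprox\varepsilon$ by Lemma 1. By (4) and the bounds on $p$ and $m$, each summand has second moment at most a multiple of
$$\Big(\int_\varepsilon^2u^{-1/2-d/4}du\Big)^2+\int_\varepsilon^2u^{-d/2}du\ \lessapprox\ \max(\varepsilon^{1-d/2},1)=n\varepsilon^2 .$$

Each summand is a variable bounded by $C\varepsilon^{-d/2}$ plus a continuous martingale with quadratic variation at most $C\varepsilon^{-d}$. By the Burkholder–Davis–Gundy inequality, it satisfies Bernstein's moment condition with the variance bound above and scale $C\varepsilon^{-d/2}\le Cn\varepsilon$.

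Bernstein's inequality and a union bound over the $n^{O(1)}$ grid points show that the largest grid error, divided by $\varepsilon$, has every fixed moment $\lessapprox1$. Some member of $\mathcal N_n$ has potentials within $O(1/n)$ of those of $\nu$, namely one that approximates $\nu^\flat$. The minimizing property of $\hat\nu$ therefore bounds $\Phi$ and $\Lambda$ on the grid. The continuity in Lemma 1 extends the bound to $Q$. ∎

In the rest of Appendices A and B we condition on $\hat\nu$, and $\lessapprox$ also hides a fixed power of $R$. Lemma 3 removes that power when we take expectations.

**Lemma 4** (Cancellation). *For $w,\phi\in\mathcal W$ and $t_0\in[0,1)$,*

$$\int_{t_0}^1\!\!\int w\,\mathcal D\phi=\int_{t_0}^1\!\!\int\Big\{\Phi\cdot\big(H_+\phi\,\nabla w-H_+w\,\nabla\phi-\nabla^2\phi\,\nabla w\big)-\Lambda\,wH_+\phi\Big\}+\Big[\int w\,\Phi\cdot\nabla\phi\Big]_{t_0}^1. \tag{8}$$

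*Furthermore,*

$$|(\mathcal E-\hat{\mathcal E})(w,\phi)|\lessapprox\varepsilon\|w\|_2\|\phi\|_2,\qquad \|\hat G\mathcal D\phi\|_0\lessapprox\varepsilon\|\phi\|_2, \tag{9}$$
$$\|\mathcal D\phi\|_0\lessapprox\|\phi\|_*, \tag{10}$$
$$|\langle w,\mathcal D\phi\rangle|\lessapprox\|w\|_*\big(\|\phi\|_0+n^{-2}\|\phi\|_1\big)\qquad\text{if }w(0)=0\text{ and }\phi(1)=0. \tag{11}$$

**Proof.** By (2),
$$\mathcal D\phi=-(\operatorname{div}\Phi+\Lambda)H_+\phi+(H_-\Phi)\cdot\nabla\phi .$$
For smooth $w$ and $\phi$, integrate by parts to move all derivatives off $\Phi$. This produces the boundary term in (8) and leaves $\Phi$ multiplied by
$$\nabla(wH_+\phi)-H_+(w\nabla\phi)=H_+\phi\,\nabla w-H_+w\,\nabla\phi-\nabla^2\phi\,\nabla w .$$
The two terms $w\nabla H_+\phi$, which involve third derivatives, have cancelled. Both sides of (8) are thus continuous on $\mathcal W\times\mathcal W$, and (8) follows by density.

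The initial term of $\mathcal E-\hat{\mathcal E}$ is
$$\int q(0)w(0)\phi(0)=\int\Phi(0)\cdot\nabla\{w(0)\phi(0)\}.$$
Together with (8) and the Cauchy–Schwarz inequality, this gives the first part of (9). Taking $w=\hat G^*v$ and using Lemma 2(b) gives the second.

By Lemma 1, (2) and (4),
$$\|q\|_\infty\le\|q-S_\varepsilon q\|_\infty+\|S_\varepsilon(\operatorname{div}\Phi+\Lambda)\|_\infty\lessapprox\sqrt\varepsilon .$$
Since $\mathcal D\phi=qH_+\phi+k\cdot\nabla\phi$ and $k$ is bounded, (10) follows.

For (11), equation (5) gives
$$\langle w,\mathcal D\phi\rangle=-\langle qH_+w+k\cdot\nabla w-lw,\phi\rangle-\langle q\nabla w,\nabla\phi\rangle .$$
The first term is $\lessapprox\|w\|_*\|\phi\|_0$. In the second, replace $q$ by $q^\flat=p^\flat-\hat p$ at a cost of $O(n^{-2})\|w\|_1\|\phi\|_1$. Then integrate by parts, using $\|q^\flat\|_\infty\lessapprox\sqrt\varepsilon$ and $\|\nabla q^\flat\|_\infty\lessapprox1$. ∎

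**Lemma 5** (Second moments). *For a function $v$ and a vector field $F$ in $L_2(Q)$,*
$$E\Big(\int_0^{\bar T}F\cdot dZ\Big)^2\lesssim\|F\|_0^2,\qquad E\big[\mathbb 1\{T\le1\}v(T,Z_T)^2\big]\lesssim\|v\|_0^2,\qquad E\Big(\int_0^{\bar T}v\,dt\Big)^2\lesssim\|v\|_{-1}^2 .$$
*If $v$ and $\nabla v$ are bounded, then $EU(v)^2+EU^*(v)^2\lessapprox\|v\|_0^2$.*

**Proof.** The first two bounds follow from the Itô isometry and the boundedness of $b$, $p$ and $m$.

The third uses a device familiar from Kipnis and Varadhan (1986). Solve $H_+u=v$ with $u(1)=0$. Testing this equation against $u$ gives $\|u(0)\|+\|u\|_1\lesssim\|v\|_{-1}$. By Itô's formula,
$$\int_0^{\bar T}v\,dt=\mathbb 1\{T\le1\}u(T,Z_T)-u(0,Z_0)-\int_0^{\bar T}\nabla u\cdot dZ ,$$
and the first two bounds apply.

The last claim follows from Lemma 2(a), Lemma 2(c) and $\|\operatorname{div}(v\nabla\hat w)\|_{-1}\lesssim\|v\nabla\hat w\|_0$. ∎

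## Appendix B. Upper bounds - Proofs

Put $e=\hat\mu-\mu$. Then $e(1)=0$ and $\hat{\mathcal A}e=\mathcal D\mu$.

### Theorem 1 proof

Let $w$ solve $\hat{\mathcal A}^*w=0$ with $w(0)=e(0)$. By (5), $\hat{\mathcal E}(w,e)=0$, which says that
$$\int\hat p_0\,e(0)^2=-\langle w,\mathcal D\mu\rangle .$$

The function $\mathcal D\mu$ is bounded, so times $t\le\varepsilon$ contribute at most $C\varepsilon\sup_t\|w(t)\|$. For $t\ge\varepsilon$, identity (8) and Lemma 2(a) bound the contribution by
$$CR\,\varepsilon\Big\{\|w\|_1+\sup_t\|w(t)\|+\int_\varepsilon^1\|H_+w(t)\|\,dt\Big\}.$$
The last integral is at most $\{\log(1/\varepsilon)\int_0^1t\|H_+w\|^2dt\}^{1/2}$. By Lemma 2(b), the expression in braces is $\lessapprox\|e(0)\|$.

Hence $\|e(0)\|\lessapprox\varepsilon$. Squaring, taking expectations and combining the two arms proves the theorem. ∎

### Theorem 2 proof

**Step 1: an exact expansion.** Define
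$$\phi_1=\hat Gr,\qquad w_1=\hat G^*r^*,\qquad\chi=\hat G\mathcal De .$$
Lemmas 1 and 2 give $\|r\|_\infty\lesssim1$ and $\|r^*\|_0\lessapprox1$.

Since $\mathcal A\mu=0$ and $\hat w(0)=g$, we have $\psi=\mathcal E(\hat w,\mu)$. By (5), $\mathcal E(\hat w,\hat\mu)-\psi=\langle r^*,e\rangle$. Also $r=\mathcal Ae=\hat{\mathcal A}e+\mathcal De$, so $e=\phi_1-\chi$. Substituting this twice gives

$$\psi=\mathcal E(\hat w,\hat\mu)-\langle r^*,\hat Gr\rangle+\langle w_1,\mathcal D\phi_1\rangle-\langle w_1,\mathcal D\chi\rangle . \tag{12}$$

The three terms of (3) estimate the first three terms of (12).

We next bound the functions in (12). We have $e=\hat G\mathcal D\mu$ and $\phi_1=\hat G\mathcal D\hat\mu$. Moreover, $\langle w_1,v\rangle=(\mathcal E-\hat{\mathcal E})(\hat w,\hat Gv)$ for every $v\in L_2(Q)$. Thus (9), Lemma 2 and interpolation give

$$\|u\|_0\lessapprox\varepsilon,\qquad\|u\|_2\lessapprox1,\qquad\|u\|_*\lessapprox\sqrt\varepsilon\qquad\text{for }u\in\{e,\phi_1,w_1\}. \tag{13}$$

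**Step 2: the fourth term.** By (9), $\|\chi\|_0\lessapprox\varepsilon$. By (10) and (13), $\|\chi\|_2\lesssim\|\mathcal De\|_0\lessapprox\sqrt\varepsilon$.

Let $F$ be the projection of $\nabla\chi$ onto spatial frequencies of size at most $\varepsilon^{-1/2}$. Then
$$\|\nabla\chi-F\|_0\lesssim\sqrt\varepsilon\,\|\chi\|_2\lessapprox\varepsilon .$$
Put $w=\hat G^*\operatorname{div}F$. Since $\|\operatorname{div}F\|_{-1}\lesssim\|F\|_0$ and $\|\operatorname{div}F\|_0\lesssim\varepsilon^{-1/2}\|F\|_0$, Lemma 2(b) gives $\|w\|_*\lessapprox\|F\|_0$. By (11) and (13),
$$\|F\|_0^2=-\langle\chi,\operatorname{div}F\rangle=-\langle w,\mathcal De\rangle\lessapprox\varepsilon\|F\|_0 .$$
Hence $\|\chi\|_*\lessapprox\varepsilon$. By (10) and (13), $|\langle w_1,\mathcal D\chi\rangle|\lessapprox\varepsilon^2$.

**Step 3: projections.** Let $\Pi_J$ be the orthogonal projection onto the span of $\{\beta_\omega:\omega\in\Omega_J\}$, and let $s_J=\max(J^{d-2},1)$. The cosine basis imposes no boundary condition on functions with one time derivative. Therefore, for $u\in\mathcal W$,
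$$\sum_\omega(1+i+|\kappa|^2)^2\langle u,\beta_\omega\rangle^2\lesssim\|u\|_2^2 .$$
By Lemma 2 and duality, for $J\in\{M,N\}$ and $\Gamma\in\{\hat G,\hat G^*\}$,

$$\|(I-\Pi_J)\Gamma\|_{\rm op}+\|\Gamma(I-\Pi_J)\|_{\rm op}\lessapprox J^{-2},\qquad \|\Gamma\Pi_J\|_{\rm HS}^2\lessapprox\sum_{\omega\in\Omega_J}(1+i+|\kappa|^2)^{-2}\lessapprox s_J . \tag{14}$$

Here op and HS denote the operator and Hilbert–Schmidt norms on $L_2(Q)$. The definitions of $\varepsilon,M,N$ give

$$n^{-1}\le\varepsilon^2,\qquad s_N\lesssim n^2\varepsilon^4,\qquad s_M\lesssim n^{3/2}\varepsilon^3 . \tag{15}$$

The errors $\xi_J=\hat r_J-\Pi_Jr$ and $\xi_J^*=\hat r_J^*-\Pi_Jr^*$ are centered and independent. By Lemma 5,

$$E\langle\xi_J,v\rangle^2+E\langle\xi^*_J,v\rangle^2\lessapprox\|\Pi_Jv\|_0^2/n . \tag{16}$$

**Step 4: the second term.** The statistic $\langle\hat r_N^*,\hat G\hat r_N\rangle$ has mean $\langle\Pi_Nr^*,\hat G\Pi_Nr\rangle$. By (14), its bias is $\lessapprox N^{-2}\le\varepsilon^2$. By (13)–(16), its variance is
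$$\lessapprox\frac{\|\hat G\Pi_Nr\|_0^2+\|\hat G^*\Pi_Nr^*\|_0^2}{n}+\frac{s_N}{n^2}\lessapprox\frac{\varepsilon^2}n+\varepsilon^4\lesssim\varepsilon^4 .$$

**Step 5: the bias of the third term.** Let $\bar w=\hat G^*\Pi_Mr^*$ and $\bar\phi=\hat G\Pi_Mr$ be the means of $\tilde w$ and $\tilde\phi$. By (14),
$$\|\bar w-w_1\|_0+\|\bar\phi-\phi_1\|_0\lessapprox\varepsilon^{3/2}.$$
With Lemma 2, this shows that $\bar w$ and $\bar\phi$ also satisfy (13).

Given folds 2 and 3, the term in braces in (3) has mean $\langle\tilde w,\mathcal D\tilde\phi\rangle$, because $\hat{\mathcal A}\tilde\phi=\hat r_M$. Its overall mean is $\langle\bar w,\mathcal D\bar\phi\rangle$. By (10) and (11), its bias is at most
$$|\langle w_1-\bar w,\mathcal D\phi_1\rangle|+|\langle\bar w,\mathcal D(\phi_1-\bar\phi)\rangle|\lessapprox\varepsilon^{3/2}\sqrt\varepsilon=\varepsilon^2 .$$

**Step 6: the variance of the third term.** By (13)–(16),

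$$E\|\tilde w\|_0^2\lessapprox\varepsilon^2+s_M/n\lesssim n^{1/2}\varepsilon^3\le n\varepsilon^4 . \tag{17}$$

The fluctuation due to folds 2 and 3 is
$$\langle\tilde w,\mathcal D\tilde\phi\rangle-\langle\bar w,\mathcal D\bar\phi\rangle=\langle\tilde w,\mathcal D\hat G\xi_M\rangle+\langle\xi_M^*,\hat G\mathcal D\bar\phi\rangle .$$
Since $\|\mathcal D\hat G\|_{\rm op}\lessapprox1$, the first term has second moment $\lessapprox E\|\tilde w\|_0^2/n\lessapprox\varepsilon^4$. By (9), the second has second moment $\lessapprox\varepsilon^2/n\le\varepsilon^4$.

The variance due to fold 4 is at most $(4/n)\,EB(\tilde w,\tilde\phi)^2$, where $\tilde\phi=\bar\phi+\hat G\xi_M$. Condition on $\tilde w=w$, and note that $w(0)=0$.

Rectangular Fourier partial sums have Lebesgue constant $O(\log^{d+1}n)$ here, so $\|\Pi_Mr\|_\infty\lessapprox1$. Lemma 2(a) then gives $\|\nabla\bar\phi\|_\infty+\|H_+\bar\phi\|_\infty\lessapprox1$. Hence $EB(w,\bar\phi)^2\lessapprox\|w\|_0^2$.

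For the remaining part, write $\hat b=\hat j/\hat p$. Then
$$B(w,\hat G\beta_\omega)=\int_0^{\bar T}\frac{w\beta_\omega}{\hat p}\,dt+\int_0^{\bar T}w\,\nabla\hat G\beta_\omega\cdot(dZ_t-\hat b\,dt).$$
By (16) and Lemma 5,

$$EB(w,\hat G\xi_M)^2\lessapprox\frac1n\sum_{\omega\in\Omega_M}\Big\{\|(w/\hat p)\beta_\omega\|_{-1}^2+\|w\nabla\hat G\beta_\omega\|_0^2\Big\}. \tag{18}$$

Multiplication by $\beta_\omega$ shifts spatial frequencies by $\pm\kappa$. Uniformly in $\kappa'$,
$$\sum_{|\kappa|_\infty\le M}(1+|\kappa'\pm\kappa|^2)^{-1}\lessapprox s_M .$$
There are $M^2+1$ time indices, so the first sum in (18) is $\lessapprox M^2s_M\|w\|_0^2$.

For the second sum, take $v$ in the range of $\Pi_M$ with $\|v\|_0=1$. Then $\|v\|_\infty\lesssim M^{(d+2)/2}$. By Lemma 2(a) and (4),
$$\|\nabla\hat Gv\|_\infty\lesssim\|v\|_\infty\int_0^{M^{-2}}u^{-1/2}du+\Big(\int_{M^{-2}}^1u^{-1-d/2}du\Big)^{1/2}\lesssim M^{d/2}.$$
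Taking the supremum over $v$ at each point of $Q$ gives $\sum_{\omega\in\Omega_M}|\nabla\hat G\beta_\omega|^2\lesssim M^d\le M^2s_M$.

By (15) and (17), the variance due to fold 4 is therefore
$$\lessapprox\frac1n\Big(1+\frac{M^2s_M}n\Big)E\|\tilde w\|_0^2\ \lessapprox\ \varepsilon^4+n^{-2}\,\varepsilon^{-3/2}\,(n^{3/2}\varepsilon^3)(n^{1/2}\varepsilon^3)=\varepsilon^4+\varepsilon^{9/2}.$$

**Step 7: the first term.** For $v\in L_2(Q)$, let $\phi$ solve $\mathcal A\phi=v$ with $\phi(1)=0$. Itô's formula for the complete path gives
$$\int p_0g\,\phi(0)+\langle w^g,v\rangle=E[g(Z_0)\phi(1,Z_1)]=0 .$$
Hence $\langle\hat w-w^g,v\rangle=\mathcal E(\hat w,\phi)=(\mathcal E-\hat{\mathcal E})(\hat w,\phi)$. By (9) and Lemma 2, $\|\hat w-w^g\|_0\lessapprox\varepsilon$.

Itô's product rule gives $B(\hat w,e)=U^*(e)$. Therefore

$$B(\hat w,\hat\mu)-\psi-\mathrm{IF}=\int_0^{\bar T}(\hat w-w^g)\nabla\mu\cdot dW_t+U^*(e). \tag{19}$$

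By Lemma 5 and (13), the right side has second moment $\lessapprox\varepsilon^2$. So $\mathbb P^{(4)}B(\hat w,\hat\mu)-\mathcal E(\hat w,\hat\mu)$ differs from $\mathbb P^{(4)}\mathrm{IF}$ by a term with second moment $\lessapprox\varepsilon^2/n\le\varepsilon^4$.

**Step 8: conclusion.** Combining these bounds with (12), the estimate (3) equals $\psi+\mathbb P^{(4)}\mathrm{IF}$ plus an error with second moment $\lessapprox\varepsilon^4$. Taking expectations over fold 1 and averaging the four rotations proves the first claim.

The risk bound follows because $\mathrm{IF}$ has mean zero and uniformly bounded variance. For $d\le5$ we have $\varepsilon^2(\log n)^C=o(n^{-1/2})$, so the central limit theorem applies. The variance estimator is consistent by (19) and the law of large numbers. ∎

## Appendix C. Lower bounds - Proofs

We take $p_0=1$, fix the control arm, and vary only the treated arm. We use the standard two-point, Fano and two-prior reductions (Tsybakov, 2009, Chapter 2).

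Write $\mu_b$, $\rho^g_b$ and $\psi(b)$ for the quantities under drift $b$. For $b=0$, we have $\mu_0(t)=S_{1-t}f$ and $\rho_0^g(t)=S_tg$. Define the bounded vector field
$$V=\rho^g_0\,\nabla\mu_0 .$$
For $0<t<1$, both factors are real analytic in $z$ and not identically zero. Hence $\|V\|_0>0$.

Itô's formula gives $\psi(b)-\psi(b')=\langle\rho_b^g,(b-b')\cdot\nabla\mu_{b'}\rangle$. Duhamel's formula and (4) give
$$\|\rho_b^g-\rho_0^g\|_\infty+\|\nabla\mu_b-\nabla\mu_0\|_\infty\lesssim\|b\|_\infty .$$
Therefore

$$\psi(b)-\psi(b')=\int_Q(b-b')\cdot\big\{V+O(\|b\|_\infty+\|b'\|_\infty)\big\}. \tag{20}$$

### The parametric bound

Compare $b=0$ with $b=n^{-1/2}V$, without dropout. By Girsanov's formula, the Kullback–Leibler divergence between the samples is at most $\|V\|_\infty^2/2$. By (20), the values of $\psi$ differ by at least $cn^{-1/2}$. By the Cauchy–Schwarz inequality, so do the CATEs in $L_2$.

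This proves (a) for $d\le2$ and (b) for $d\le6$. It also gives the first term of (b) for every $d$.

### Theorem 3(a) proof for $d\ge3$

Let $h=n^{-1/(d+2)}$. There is a fixed cube on which $|\nabla\mu_0(t,\cdot)|\ge c$ for all small $t$. Inside it, place $J\asymp h^{-d}$ disjoint translates $\eta_1,\dots,\eta_J$ of a smooth bump of height one and width $h$. For $\sigma\in\{-1,1\}^J$ and a small constant $\alpha>0$, set
$$s_\sigma=\sum_i\sigma_i\eta_i,\qquad b_\sigma=\alpha\,s_\sigma\frac{\nabla\mu_0}{|\nabla\mu_0|^2}\,\mathbb 1\{t\le h^2\}.$$

The function $u_\sigma=\mu_{b_\sigma}-\mu_0$ vanishes for $t\ge h^2$. Before that time it solves $H_+u_\sigma=-\alpha s_\sigma-b_\sigma\cdot\nabla u_\sigma$. By (4), $\|\nabla u_\sigma\|_\infty\lesssim h$, so
$$u_\sigma(0)=\alpha\int_0^{h^2}S_ts_\sigma\,dt+O(h^3).$$

By the Varshamov–Gilbert lemma, there are $\exp(cJ)$ sign vectors whose pairwise differences $s=s_\sigma-s_{\sigma'}$ satisfy $\|s\|\ge c$. These differences also satisfy $\|\nabla s\|\lesssim\|s\|/h$. Jensen's inequality in the Fourier basis gives, for $t\le h^2$,
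$$\int s\,S_ts\ \ge\ \|s\|^2\exp\Big(-\frac{t\|\nabla s\|^2}{2\|s\|^2}\Big)\ \ge\ c\|s\|^2 .$$
The corresponding CATEs are thus separated in $L_2$ by at least $c\alpha h^2-Ch^3$.

The pairwise divergences between the samples are at most $C\alpha^2nh^2\lesssim\alpha^2J$. For small fixed $\alpha$, Fano's inequality gives a risk of at least $ch^2=cn^{-2/(d+2)}$. ∎

### Theorem 3(b) proof for $d\ge7$

**Construction.** Divide $[0,1]$ into slots of length $2\tau$. Divide $\mathbb T$ into cubes of side $\ell$. For a cube $x$, let $x^\circ$ be the concentric cube of side $\ell/2$. Attach two signs $(\sigma,\sigma')$ to each slot–cube pair, independently across pairs. For a small constant $\alpha>0$, define the following.

* In the first half of the slot, the drift is zero and the hazard on $x$ is $\alpha(2+\sigma)$.
* In the second half, the hazard is zero and the drift on $x$ is $\alpha\sigma'V\mathbb 1_{x^\circ}$.

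Every choice of signs gives a law in $\mathcal M$ whose hazard depends only on $(t,Z_t)$.

Under both priors, $\sigma$ is uniform. Under prior 1, $\sigma'=\sigma$. Under prior 0, $\sigma'$ is independent of $\sigma$ and has mean $-\tanh(\alpha\tau)$. This is the posterior mean of $\sigma$ when exactly one participant spends the first half-slot in the cube and does not drop out.

**Separation.** By (20), changing one $\sigma'$ from $-1$ to $1$ changes $\psi$ by
$$2\alpha\int\{|V|^2+O(\alpha)\},$$
whatever the other signs are. The integral is over the corresponding second half-slot and inner cube.

As $\tau,\ell\to0$, the integral of $|V|^2$ over the union of these sets tends to $2^{-d-1}\|V\|_0^2$. So for small fixed $\alpha$, the sum of the single-sign changes is at least a positive constant. Differentiating the prior mean of $\psi$ with respect to the common mean of the $\sigma'$ gives
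$$E_1\psi-E_0\psi\ge c\tanh(\alpha\tau)\ge c'\tau .$$

There are $1/(2\tau\ell^d)$ signs $\sigma'$, and each changes $\psi$ by $O(\tau\ell^d)$. By the Efron–Stein inequality, the variance of $\psi$ under either prior is $O(\tau\ell^d)$.

**Indistinguishability.** Let $\mathsf P_1$ and $\mathsf P_0$ be the two mixture laws of the treated sample. We apply the chain rule for divergence over successive half-slots. Given the past, the data from a first half-slot have the same law under both mixtures, so they contribute nothing.

In a given slot, let $D_x$ be the number of dropouts in cube $x$ during the first half. Let $L_x$ be the total observed time that participants spend in $x$ during that half. Given the data up to mid-slot, the signs $\sigma'_x$ are independent across cubes. Their means are $\tanh u_x$ under $\mathsf P_1$ and $\tanh u_0$ under $\mathsf P_0$, where
$$u_x=\tfrac12D_x\log3-\alpha L_x,\qquad u_0=-\alpha\tau .$$

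In the second half, the inner cubes are disjoint. The Girsanov likelihood up to time $t$ is therefore proportional to $\prod_x\exp\{\sigma'_xI_x(t)\}$. Here $I_x(t)$ is the sum of $\int\alpha\mathbb 1_{x^\circ}V\cdot dZ$ over retained participants, from mid-slot to $t$. The two posterior means become
$$\tanh\{u_x+I_x(t)\}\qquad\text{and}\qquad\tanh\{u_0+I_x(t)\}.$$
Their squared difference is at most $2|u_x-u_0|$.

In the filtration of the observed data, the drift of a retained participant in $x^\circ$ is $\alpha V$ times the posterior mean of $\sigma'_x$ (Liptser and Shiryaev, 2001, Chapter 7). Girsanov's formula then gives
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\lesssim\sum_{i=1}^n\int\sum_xE_1\Big[\mathbb 1\{T^i>t,\ Z^i_t\in x^\circ\}\,|u_x-u_0|\Big]dt ,$$
where the integral runs over all second half-slots.

Fix $i$ and $t$, and condition on all the signs. The participants are then independent. We split $u_x-u_0$ into two parts.

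* Participant $i$ contributes $\alpha(\tau-L_x^i)$, where $L^i_x$ is their own time in $x$. This vanishes unless their path moves at least $\ell/4$ within the slot. That event has probability at most $C\exp(-c\ell^2/\tau)$.
* The other participants contribute an amount with expected absolute value $O(n\tau\ell^d)$, because their densities and hazards are bounded.

Hence
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\lesssim n\exp(-c\ell^2/\tau)+n^2\tau\ell^d .$$

**Choice of scales.** Up to rounding, take
$$\ell=C_1\sqrt{\tau\log n},\qquad\tau=c_1\,n^{-4/(d+2)}(\log n)^{-d/(d+2)} .$$
Choose $C_1$ large and then $c_1$ small. The divergence is then at most $1/8$, so the total variation distance between the mixtures is at most $1/4$.

The prior variances of $\psi$ are $O(n^{-2})=o(\tau^2)$, while the prior means differ by at least $c'\tau$. Suppose an estimator had worst-case mean absolute error below a sufficiently small multiple of $\tau$. By the Markov and Chebyshev inequalities, it would give a test between the mixtures with total error probability below $3/4$. This contradicts the total variation bound, and proves (b). ∎
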